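# Calibrating the Auction: Tight Liquid Welfare Guarantees for Autobidding Agents with Known Types and Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simultaneous first-price auctions, budget-free autobidding agents of a common type $t$ have a liquid price of anarchy (POA) of at most $Q(t)\in[\frac{e}{e-1},2]$. Budgets, or a mixture of types, raise it to as much as $2.188$ (Colini-Baldeschi et al., 2025). We ask whether a platform that knows the types and budgets, but nothing about the values, has to accept this loss.

It does not. It suffices to weight bids by type and to let each agent spend, in expectation, only a type-dependent fraction of its budget. For fractionally subadditive valuations, the POA of coarse correlated equilibria, measured with the true budgets, then becomes exactly $Q(t_{\min})$, where $t_{\min}$ is the smallest type. For example, restricting utility maximizers to a $1/e$ fraction of their budgets lowers the POA from $2.188$ to $\frac{e}{e-1}\approx1.582$.

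We also show that $Q(t)$ is a barrier for item-by-item selling. Take any single-item auction with finitely many messages and nonnegative payments in which agents may abstain and a lone participant can win for free. When it is run independently on every item, its POA over approximate mixed Nash equilibria is at least $Q(t)$ as the number of type-$t$ agents grows.

## 1 Introduction

***Background and Motivation.*** An autobidding agent of type $t\in[0,1]$ maximizes its value minus $t$ times its payment, subject to a return-on-investment (ROI) constraint and a budget. Value maximizers have type $0$ and utility maximizers have type $1$.

The platform that hosts an agent typically knows its objective and budget, since both are campaign settings. The standard first-price auction (FPA) ignores this information. This paper studies the following question: *how much efficiency can a platform gain from knowing types and budgets alone?*

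***State of the Art.*** Deng et al. [8] showed that mixing value and utility maximizers raises the POA of simultaneous FPA from $2$ to $2.188$. Colini-Baldeschi et al. [4] treated arbitrary types, budgets, fractionally subadditive (XOS) valuations and coarse correlated equilibria (CCE). Their results involve two functions.

With budgets, the POA is exactly $P(t_{\max})$, where $t_{\max}$ is the largest type. The function $P$ equals $2$ up to $t\approx0.797$ and then increases to $P(1)\approx2.188$. Without budgets and with a common type $t$, the POA is at most

$$
Q(t)=\begin{cases}2,&t=0,\\[2pt] 1-\dfrac{(1-t)\ln(1-t)}{t},&0<t<1-1/e,\\[6pt] \dfrac{e}{e-1},&1-1/e\le t\le1.\end{cases}
$$

No matching lower bound is given in [4] for $0<t<1-1/e$. Both papers improve their guarantees with reserve prices, which require a prediction of the value of every item.

***Our Contributions.*** In a *calibrated FPA*, each item goes to the highest weighted bid $w_ib_{ij}$ and the winner pays its own bid. Agent $i$ may spend a fraction $c_i$ of its budget in expectation. We prove the following for XOS valuations.

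1. There are weights and caps, each depending only on the agent's own type, for which the POA of CCE is at most $Q(t_{\min})$, for all type sets and budgets (Theorem 4.1).
2. No calibration does better, even with two additive agents. In particular, the bound $Q(t)$ of [4] is tight for every $t$ (Theorem 4.2).
3. For a common type, we determine the exact POA for every cap between ours and the full budget. It increases strictly from $Q(t)$ to $P(t)$ (Theorem 4.3).
4. No finite, reserve-free item auction, run independently on each item, beats $Q(t)$ for approximate mixed Nash equilibria (MNE) with many agents. The auction may be randomized, non-monotone, non-anonymous and tailored to the types (Theorem 5.1).

***Overview and Significance of Our Results.*** Table 1 compares the two auctions. Calibration removes the entire worst-case cost of budgets and of heterogeneity. What remains is the inefficiency of the worst type on its own and without budgets, and Theorem 5.1 shows that this part is not specific to first-price payments.

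| Types | Budgets | Standard FPA [4] | Calibrated FPA |
|---|---|---|---|
| $\{1\}$ | yes | $2.188$ | $1.582$ |
| $\{t\}$ | yes | $P(t)$ | $Q(t)$ |
| $\{0,1\}$ | yes or no | $2.188$ | $2$ |
| any | yes | $P(t_{\max})$ | $Q(t_{\min})$ |

*Table 1: POA of CCE for XOS valuations. All entries are tight.*

For types $\{0,1\}$ the rule is simple. Bids of value maximizers count half, and utility maximizers may spend a $1/e$ fraction of their budgets.

The results have three limitations. Types and budgets must be known, since an advertiser who can overstate its budget can undo the cap. All constraints hold in expectation, as in [4]. Finally, the objective is liquid welfare, and caps can reduce revenue.

***Our Techniques.*** The analysis in [4] balances the smoothness inequalities of different types so that one common multiple of the revenue cancels. Weights remove the need for a common multiple, because each type can use its own. Caps deal with agents whose value already exceeds their budget, for whom further purchases add no liquid welfare. A cap must be small enough to control these agents and large enough to allow the smoothness deviation. Lemma 3.1 shows that the two requirements are always compatible.

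For the general lower bound, agents compete for lines in a finite affine plane, which contains an efficient partition that no single agent can exploit. We add outside options and shared items, and bound the welfare without computing any payments. This bound forces some agent's ROI constraint to be slack, which in turn reveals a lower bound on the price of the shared items. We then raise that agent's value for them to just below this price.

***Further Related Work.*** Our deviations are those of [4], which build on Syrgkanis and Tardos [17]. Weighting bids is a classical device, and boosts and reserves based on value information were studied for autobidding in [1, 7]. Equilibria of FPA with both ROI and budget constraints were first studied in [12]. The recent preprint [10] also concerns tight liquid welfare guarantees under budgets; we have not been able to compare with its full text.

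Liquid welfare is due to Dobzinski and Paes Leme [9]. The closest precedent for our caps is the truthful auction of Lu and Xiao [13] for one divisible good, which uses public budgets to shrink the share of high-value, low-budget agents. Budget-dependent discounting also underlies the AdWords algorithm [15].

Lower bounds for whole classes of auctions are known at the extreme types. For $t=0$, Liaw, Mehta and Perlroth [11] prove a bound of $2$ for approximate equilibria of monotone anonymous auctions. For $t=1$, Christodoulou et al. [3] prove $\frac{e}{e-1}$ for bid-dependent auctions. Roughgarden [16] derives POA lower bounds from communication complexity, where $\frac{e}{e-1}$ is the barrier for XOS valuations [6]. Theorem 5.1 gives the tight curve between these extremes. It borrows the contrast between a partition and random coverage from [3, 6], and the idea of changing a valuation while keeping an equilibrium from [2].

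## 2 Preliminaries

***Hybrid Agent Model.*** There is a set $N$ of at least two agents and a set $M$ of $m$ items. Agent $i$ has a type $\sigma_i\in[0,1]$, a budget $B_i\in(0,\infty]$ and an XOS valuation $v_i$, that is, a maximum of additive functions with nonnegative coefficients. It is *budget-free* if $B_i=\infty$.

Given a random bid profile, $V_i$ and $p_i$ denote the expected value and payment of $i$. Its *gain* is $g_i=V_i-\sigma_ip_i$. As in [4], ROI targets are normalized to $1$, and types refer to the normalized instance.

***Calibrated First-Price Auctions.*** The auction $\mathrm{FPA}(\mathbf w,\mathbf c)$ has weights $w_i>0$ and caps $c_i\in(0,1]$. Item $j$ goes to an agent maximizing $w_ib_{ij}$, who pays $b_{ij}$. A random profile is *feasible* for $i$ if

$$p_i\le V_i\qquad\text{and}\qquad p_i\le c_iB_i .$$

Ties are broken by a fixed rule that may depend on the item and its bids. Upper bounds hold for every rule. Lower bounds in Section 4 choose the rule, as in [4].

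***Equilibrium Notions.*** A random profile is an *$\varepsilon$-CCE* if it is feasible for all agents and there are $\varepsilon_i\ge0$ with $\sum_i\varepsilon_i\le\varepsilon$ such that no feasible deviation raises $g_i$ by more than $\varepsilon_i$. A deviation is a random bid vector independent of the profile. We call $\varepsilon_i$ the *regret* of $i$. An *$\varepsilon$-MNE* is an $\varepsilon$-CCE in which agents randomize independently. A CCE is a $0$-CCE.

***Liquid Price of Anarchy.*** Welfare is always measured with the true budgets:

$$\mathrm{LW}=\sum_i\min(V_i,B_i),\qquad \mathrm{OPT}=\max_{\text{allocations }X}\sum_i\min(v_i(X_i),B_i).$$

For a finite set $T\subseteq[0,1]$, the POA is the supremum of $\mathrm{OPT}/\mathrm{LW}$ over instances with types in $T$ and their CCE.

***Type Parameters.*** Call $t$ *low* if $t<1-1/e$ and *high* otherwise. Define the following parameters, with $\mu_0=1$.

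| | $u_t$ | $\gamma_t$ | $\mu_t$ | weight $w^*_t$ | cap $c^*_t$ |
|---|---|---|---|---|---|
| low | $1-t$ | $1$ | $-t/\ln(1-t)$ | $1/Q(t)$ | $Q(t)-1$ |
| high | $1/e$ | $(1-1/e)/t$ | $t$ | $t$ | $1/(et)$ |

Write $\rho_t=1/Q(t)$. The function $Q$ is continuous and non-increasing. Direct substitution gives $\mu_t\ge t$ and

$$
u_t=1-t\gamma_t,\quad \int_0^{\gamma_t}\frac{\mu_t\,dy}{1-ty}=1,\quad c^*_t=\frac{u_t}{\mu_t},\quad w^*_t=\frac{\mu_t}{\mu_t+1-t},\quad \rho_t=w^*_t\gamma_t=1-w^*_tc^*_t. \tag{1}
$$

## 3 Calibrated Smoothness Framework

### 3.1 Admissible Pairs

The following definition imposes the smoothness and calibration conditions of [4] on one agent at a time.

**Definition 3.1.** A pair $(\rho,w)$ of positive numbers is *admissible for type $t$* if there are $\delta\in(0,1]$ and a random variable $Y\in[0,1]$ such that

- **(A1)** $\delta\,\mathbb E[(1-tY)\mathbf 1\{Y>\theta\}]\ge\rho-w\theta$ for all $\theta\ge0$, and
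- **(A2)** $w+\delta(1-t)\le1$.

These conditions already limit how much the deviation $Y$ spends.

**Lemma 3.1.** *Let $(\rho,w)$ be admissible for $t$, with witnesses $\delta$ and $Y$. Then*

1. *$V-wp\ge\delta(V-tp)$ whenever $0\le p\le V$, and*
2. *$\mathbb E[Y]\le(1-\rho)/w$.*

*Proof.* By (A2),

$$V-wp-\delta(V-tp)=(1-\delta)V-(w-\delta t)p\ge\big(1-w-\delta(1-t)\big)p\ge0 .$$

Apply this with $V=1$ and $p=\mathbb E[Y]$, and use (A1) with $\theta=0$. We obtain $1-w\,\mathbb E[Y]\ge\delta\,\mathbb E[1-tY]\ge\rho$. ∎

**Lemma 3.2.** *Let $\gamma\in(0,1]$ satisfy $t\gamma<1$, and define $\mu$ by $\int_0^\gamma\frac{\mu\,dy}{1-ty}=1$. If $0<w\le\min\{\mu,\frac{\mu}{\mu+1-t}\}$, then $(w\gamma,w)$ is admissible for $t$.*

*Proof.* Let $Y$ have density $\mu/(1-ty)$ on $[0,\gamma]$, and put $\delta=w/\mu\le1$. The left side of (A1) equals $w\max(\gamma-\theta,0)$. Condition (A2) is the assumption $w(\mu+1-t)\le\mu$. ∎

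### 3.2 Extension Theorem

Our guarantee holds against lotteries over allocations, which form a stronger benchmark than $\mathrm{OPT}$.

**Theorem 3.1 (Extension Theorem).** *Suppose that, for each agent $i$, the pair $(\rho_i,w_i)$ is admissible for $\sigma_i$ and $c_i=(1-\rho_i)/w_i$. Let $X$ be any random allocation, and put $O_i=\min(\mathbb E[v_i(X_i)],B_i)$. For XOS valuations, every $\varepsilon$-CCE of $\mathrm{FPA}(\mathbf w,\mathbf c)$ satisfies*

$$\mathrm{LW}\ge\sum_i\rho_iO_i-\varepsilon .$$

*Proof.* Replacing each $X_i$ by $\emptyset$ with a suitable probability, we may assume that $\mathbb E[v_i(X_i)]=O_i\le B_i$. For the equilibrium bids, define

$$\pi_j=\max_k w_kb_{kj},\qquad \pi_{ij}=\max_{k\ne i}w_kb_{kj},\qquad R_i=\sum_j\Pr[j\in X_i]\,\mathbb E[\pi_j].$$

The bundles $X_i$ are disjoint and winners pay their bids. Hence $\sum_iR_i\le\sum_j\mathbb E[\pi_j]=\sum_iw_ip_i$. It therefore suffices to prove, for every $i$, that

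$$\min(V_i,B_i)-w_ip_i\ \ge\ \rho_iO_i-R_i-\varepsilon_i. \tag{2}$$

**Case 1: $V_i\ge B_i$.** By the cap, the left side of (2) is at least $(1-w_ic_i)B_i=\rho_iB_i\ge\rho_iO_i$.

**Case 2: $V_i<B_i$.** Let $\delta$ and $Y$ be the witnesses for $i$, and consider the following deviation. Agent $i$ draws $X_i$ and $Y$, independently of each other and of the profile. Since $v_i$ is XOS, there are coefficients $a_j\ge0$, vanishing outside $X_i$, such that $\sum_ja_j=v_i(X_i)$ and $v_i(S)\ge\sum_{j\in S}a_j$ for all $S$. The agent bids $Ya_j$ on each item $j$.

If it wins the set $S$, it pays $Y\sum_{j\in S}a_j\le v_i(S)$. By Lemma 3.1(2), its expected payment is at most $\mathbb E[Y]\,O_i\le c_iB_i$. Thus the deviation is feasible.

Its realized gain is at least

$$\sum_j a_j(1-\sigma_iY)\,\mathbf 1\{w_iYa_j>\pi_{ij}\}.$$

Condition on $X_i$ and on the other agents' bids. For each $j$ with $a_j>0$, apply (A1) with $\theta=\pi_{ij}/(w_ia_j)$. The expected gain $g_i'$ of the deviation then satisfies

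$$\delta g_i'\ge\mathbb E\Big[\sum_{j\in X_i}(\rho_ia_j-\pi_{ij})\Big]\ge\rho_iO_i-R_i .$$

Finally, Lemma 3.1(1) and the equilibrium condition give $V_i-w_ip_i\ge\delta g_i\ge\delta g_i'-\varepsilon_i$. This proves (2). ∎

## 4 Liquid Welfare Guarantees

### 4.1 Budget-Constrained Agents of Arbitrary Types

**Theorem 4.1.** *Give every agent of type $t$ the weight $w^*_t$ and the cap $c^*_t$. For XOS valuations, every $\varepsilon$-CCE and every random allocation $X$ satisfy*

$$\mathrm{LW}\ \ge\ \sum_i\frac{\min(\mathbb E[v_i(X_i)],B_i)}{Q(\sigma_i)}-\varepsilon. \tag{3}$$

*In particular, the POA for type set $T$ is at most $Q(\min T)$.*

*Proof.* By (1), the inequality $\mu_t\ge t$ and Lemma 3.2, the pair $(\rho_t,w^*_t)$ is admissible for $t$. Moreover, $c^*_t=(1-\rho_t)/w^*_t$. Apply Theorem 3.1. ∎

A single family of instances shows that this bound is tight and that (3) determines the weights.

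**Lemma 4.1** (proof in Appendix A.1)**.** *Consider two budget-free agents with types $t,s$ and weights $w_1,w_2$. Put $r=\frac{w_1/w^*_t}{w_2/w^*_s}$. For some $z>0$, the two-item instance with additive values $(1,0)$ and $(0,z)$ has a CCE with*

$$\mathrm{LW}=\rho_t+\rho_sz-(r-1)(1-\rho_t).$$

**Theorem 4.2.**

1. *For every rule that chooses weights and caps from the types and budgets, the POA for type set $T$ is at least $Q(\min T)$. This holds already for two budget-free additive agents.*
2. *Fix two budget-free agents with types $t,s$. If (3) holds for all their additive instances and all CCE, then $w_1/w_2=w^*_t/w^*_s$.*

*Proof.* For the first claim, take $s=t=\min T$ and label the agents so that $r\ge1$. Lemma 4.1 gives $\mathrm{LW}\le\rho_t(1+z)=\rho_t\mathrm{OPT}$. For the second claim, any other ratio of weights gives $r>1$ under one of the two labelings. Then Lemma 4.1 contradicts (3). ∎

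Taking equal weights and using the upper bound of [4], we obtain the following.

**Corollary 4.1.** *For every $t\in[0,1]$, the standard FPA with budget-free agents of type $t$ has POA exactly $Q(t)$, for additive as well as XOS valuations.*

Lemma 4.1 also shows that weights are needed among high types. With equal weights and high types $t<s$, we have $r=s/t>1$, so the POA strictly exceeds $\frac{e}{e-1}$.

### 4.2 Common Type and Larger Caps

A platform may prefer a milder cap than $c^*_t$. For $c\in[c^*_t,1]$, define

$$
\Gamma(t,c)=\begin{cases}1+c,&t\text{ low},\\[2pt] 1+\dfrac{tc}{\min(t,\omega)},&t\text{ high},\end{cases}
$$

where $\omega\in(0,1)$ is the solution of $-\ln(1-\omega)=\omega+tc$.

**Theorem 4.3** (proof in Appendix A.2)**.** *Suppose that all agents have type $t$, equal weights and cap $c\in[c^*_t,1]$. The POA is exactly $\Gamma(t,c)$, for additive as well as XOS valuations. It is strictly increasing in $c$, and $\Gamma(t,c^*_t)=Q(t)$.*

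The case $c=1$ is the bound $P(t)$ of [4]. Thus every cap in $[c^*_t,1)$ strictly improves on the standard auction, and $c^*_t$ is the largest common cap that attains $Q(t)$. For utility maximizers, a cap of one half already gives a POA of about $1.716$.

## 5 A Matching Lower Bound for Simultaneous Auctions

**Definition 5.1.** An *item auction* gives each agent $i$ a finite message set $A_i$. It maps each message profile to a lottery over a winner (or none) and nonnegative payments of finite expectation. It is *reserve-free* if every agent has

- a message $\bot$ with which it wins nothing and pays nothing, and
- a *free message* with which it wins and pays nothing whenever all other agents send $\bot$.

The corresponding *simultaneous auction* runs this item auction independently on every item.

With an abstention option and any finite bid grid containing $0$, this covers weighted first-price, second-price, all-pay and proportional auctions.

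**Theorem 5.1.** *For every $t\in[0,1]$ and $\xi>0$ there is an $n_0$ with the following property. Fix a set of agents that includes $n_0$ budget-free agents of type $t$, and any reserve-free item auction for this set. Then there are items and XOS valuations, with coefficients in $[0,1]$ and $\mathrm{OPT}\ge m/3$, for which the simultaneous auction has a $(\xi\,\mathrm{OPT})$-MNE with*

$$\mathrm{LW}\le\Big(\frac1{Q(t)}+\xi\Big)\mathrm{OPT}.$$

The calibrated FPA matches this bound within the same class. Restrict it to abstention and to bids in $[0,1]$ that are multiples of $h$. For coefficients in $[0,1]$, round the deviation in Theorem 3.1 down to this grid. It remains feasible, and it wins item $j$ whenever $w_iYa_j>\pi_{ij}+w_ih$. Since $w_i\le1$, the guarantee (3) loses at most $hm$. This is at most $3h\,\mathrm{OPT}$ on the instances of Theorem 5.1.

The rest of this section proves the theorem. We assume $t>0$ until the last step and write $u=u_t$. Let $q$ be a large prime. All asymptotic estimates are for $q\to\infty$ and are uniform over item auctions.

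### 5.1 The Instance

Index $q$ budget-free agents of type $t$ by the field $\mathbb F_q$. All other agents have zero valuations and send $\bot$, which is optimal for them. The items are

- the $q^2$ points of the plane $\mathbb F_q^2$,
- a set $H_i$ of $q$ *home items* for each $i\in\mathbb F_q$, and
- a set $C$ of $Z$ *shared items*, where $Z=0$ for high $t$ and $Z=\lfloor c^*_tq^2-2q/t\rfloor$ for low $t$.

Let $\mathcal L_i$ be the set of the $q$ lines of slope $i$, and let $\ell_i^*=\{i\}\times\mathbb F_q$. Define

$$
f_i(S)=\max\Big\{u\,|S\cap H_i|,\ \max_{\ell\in\mathcal L_i\cup\{\ell_i^*\}}|S\cap\ell|\Big\},\qquad v_i(S)=f_i(S)+t\,|S\cap C| .
$$

These valuations are XOS, and $f_i\le q$. The vertical lines $\ell_i^*$ are disjoint, so $\mathrm{OPT}\ge q^2\ge m/3$.

We first restrict the agents to *plans*. A plan of agent $i$ is a pair $(a,a')\in(A_i\cup\{\mathrm{home}\})\times A_i$, executed as follows.

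- The agent sends $a'$ on every shared item.
- If $a=\mathrm{home}$, it sends its free message on $H_i$. Otherwise, it draws a uniformly random line from $\mathcal L_i$ and sends $a$ on each point of that line.
- It sends $\bot$ on all remaining items.

Against any plans of the others, the plan $(\mathrm{home},\bot)$ has value $uq$ and payment $0$.

We use Debreu's theorem [5] in the following form. A game has an equilibrium if its strategy sets are finite-dimensional simplices, its payoffs are multilinear, and its constraint correspondences are continuous with nonempty, compact and convex values.

For mixed plans, the constraint $p_i\le V_i$ is multilinear, so its correspondence has a closed graph and convex values. It is nonempty and lower hemicontinuous because $(\mathrm{home},\bot)$ always satisfies it strictly. Hence the restricted game has an equilibrium. Fix one, with values $V_i$, payments $p_i$ and gains $g_i\ge uq$.

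### 5.2 Welfare and Deviations

**Lemma 5.1.** $\ \sum_iV_i\le q^2(1+u\ln u)+q+tZ$.

*Proof.* Let $x_i$ be the probability that $i$ draws a line, and let $x=\frac1q\sum_ix_i$. A given point lies on no drawn line with probability

$$\prod_i\Big(1-\frac{x_i}q\Big)\ge\Big(1-\frac1q\Big)^{qx}\ge e^{-x}-\frac1q .$$

Here we used Bernoulli's inequality and $(1-1/q)^{q-1}\ge1/e$. Such a point is not allocated. Therefore

$$\sum_iV_i\le q^2\big(1-e^{-x}+u(1-x)\big)+q+tZ .$$

The expression in parentheses is concave in $x$ and is maximized at $x=-\ln u$, where it equals $1+u\ln u$. ∎

The next lemma shows that the restriction to plans costs an agent little.

**Lemma 5.2** (proof in Appendix B)**.** *Let $\Delta=\sqrt{5q\ln q}+2$. Suppose that an arbitrary strategy of agent $i$ has value $V'$ and payment $p'$ against the others' mixed plans. Then some mixed plan of $i$ has value at least $V'-\Delta$ and payment at most $p'$.*

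**Lemma 5.3.** *In the unrestricted game, every feasible deviation of agent $i$ has gain at most $\big(1+\frac{\Delta}{uq}\big)g_i$. Consequently, the total regret is $o(q^2)$.*

*Proof.* Take a feasible deviation with gain $g'$. The mixed plan given by Lemma 5.2 has gain at least $g'-\Delta$, and its value minus its payment is at least $-\Delta$.

Play $(\mathrm{home},\bot)$ with probability $\alpha=\Delta/(uq+\Delta)$, and this mixed plan otherwise. Since $\alpha uq=(1-\alpha)\Delta$, the mixture is feasible. Hence

$$g_i\ge(1-\alpha)(g'-\Delta)+\alpha uq=(1-\alpha)g' ,$$

which is the first claim. The second follows because $\sum_ig_i\le\sum_iV_i=O(q^2)$. ∎

### 5.3 Proof of Theorem 5.1

**Case 1: $t$ is high.** Here $u=1/e$ and $Z=0$. Lemma 5.1 gives $\mathrm{LW}\le(1-1/e)q^2+q$. The claim follows from $\mathrm{OPT}\ge q^2$ and Lemma 5.3.

**Case 2: $t$ is low and positive.** Here $u=1-t$ and $tc^*_t=-u\ln u$. Lemma 5.1 gives $\sum_iV_i\le q^2-q$, so some agent $k$ has $V_k<q$. For this agent,

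$$V_k-tp_k\ge(1-t)q>(1-t)V_k ,$$

and therefore $p_k<V_k$.

Since its ROI constraint is slack, agent $k$ could mix in any plan with small probability and remain feasible. Thus *every* mixed plan of $k$ has gain at most $g_k<q$.

Now take an arbitrary strategy of $k$. Suppose that, in expectation, it wins $y$ shared items and pays $p$ in the auctions for $C$. The opponents' messages have the same distribution on all shared items. So a mixed plan reproduces $y$ and $p$ by drawing $a'$ as the strategy's message on a uniformly random shared item. Combined with $a=\mathrm{home}$, this plan has gain $(1-t)q+ty-tp<q$. Hence

$$p>y-q. \tag{4}$$

We obtain the final instance by replacing $v_k$ with

$$\hat v_k(S)=f_k(S)+(1-q^{-1/2})\,|S\cap C| ,$$

and we keep all strategies. For large $q$ we have $\hat v_k\ge v_k$, so the profile remains feasible. The other agents' incentives are unchanged.

By (4), every strategy of $k$ that is feasible under $\hat v_k$ satisfies

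$$y-q<q+(1-q^{-1/2})y,$$

that is, $y<2q^{3/2}$. Its value is therefore at most $3q^{3/2}$. This bounds both the regret of $k$ and its contribution to the welfare. The total regret is thus $o(q^2)$, and $\mathrm{LW}\le(1+o(1))q^2$.

On the other hand, giving every agent its vertical line and giving $C$ to $k$ shows that

$$\mathrm{OPT}\ge q^2+(1-q^{-1/2})Z=(1+c^*_t-o(1))\,q^2=(Q(t)-o(1))\,q^2 .$$

**Case 3: $t=0$.** Apply Case 2 to the given auction as if the agents had a small type $\tau>0$, with accuracy $\xi'$ and regrets $\varepsilon_i$. Feasibility and welfare do not depend on types. A feasible deviation with value $V'$ and payment $p'$ satisfies

$$(1-\tau)V'\le V'-\tau p'\le V_i+\varepsilon_i .$$

For agents of type $0$, the total regret is therefore at most $\frac{\tau+\xi'}{1-\tau}\mathrm{OPT}$. Since $Q(\tau)\to2$ as $\tau\to0$, it suffices to take $\tau$ and $\xi'$ small. ∎

## References

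1. S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, S. Zuo. Robust auction design in the auto-bidding world. NeurIPS 2021.
2. I. Caragiannis, A. A. Voudouris. The efficiency of resource allocation mechanisms for budget-constrained users. arXiv:1707.03551.
3. G. Christodoulou, A. Kovács, A. Sgouritsa, B. Tang. Tight bounds for the price of anarchy of simultaneous first-price auctions. *ACM TEAC*, 2016.
4. R. Colini-Baldeschi, S. Klumper, T. Kroll, S. Leonardi, G. Schäfer, A. Tsikiridis. Optimal type-dependent liquid welfare guarantees for autobidding agents with budgets. arXiv:2506.20908, 2025.
5. G. Debreu. A social equilibrium existence theorem. *PNAS*, 1952.
6. S. Dobzinski, N. Nisan, M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.*, 2010.
7. Y. Deng, J. Mao, V. Mirrokni, S. Zuo. Towards efficient auctions in an auto-bidding world. WWW 2021.
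8. Y. Deng, J. Mao, V. Mirrokni, H. Zhang, S. Zuo. Efficiency of the first-price auction in the autobidding world. NeurIPS 2024.
9. S. Dobzinski, R. Paes Leme. Efficiency guarantees in auctions with budgets. ICALP 2014.
10. T. Kroll, G. Schäfer, A. Tsikiridis. Tight liquid welfare guarantees for auctions with budgets. arXiv:2609.39532, 2026.
11. C. Liaw, A. Mehta, A. Perlroth. Efficiency of non-truthful auctions under auto-bidding. arXiv:2207.03630.
12. C. Liaw, A. Mehta, W. Zhu. Efficiency of non-truthful auctions in auto-bidding with budget constraints. arXiv:2310.09271.
13. P. Lu, T. Xiao. Improved efficiency guarantees in auctions with budgets. EC 2015.
14. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
15. A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.
16. T. Roughgarden. Barriers to near-optimal equilibria. FOCS 2014.
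17. V. Syrgkanis, É. Tardos. Composable and efficient mechanisms. STOC 2013.

## Appendix A: Missing Material of Section 4

### A.1 Proof of Lemma 4.1

For a type $t$, let $D_t$ be a random variable with distribution function $u_t/(1-ty)$ on $[0,\gamma_t]$. In particular, $D_0=0$. By (1),

$$\mathbb E[D_t]=\gamma_t-c^*_t,\qquad (1-ty)\Pr[D_t\le y]\le u_t\quad\text{for all }y\ge0. \tag{5}$$

Let $R=1$ if $s$ is low, and let $R$ be distributed as $D_s$ if $s$ is high. Put $\beta=\Pr[R=0]$, which is $0$ and $1/e$ respectively. In both cases, $w^*_s\,\mathbb E[R]=\rho_s-\beta>0$. Choose $z$ so that $\frac{w_2}{w_1}z\,\mathbb E[R]=c^*_t$. Then

$$z(\rho_s-\beta)=r\,w^*_tc^*_t=r(1-\rho_t). \tag{6}$$

Draw $D_t$ and $R$ once. Agent 1 bids $(D_t,\frac{w_2}{w_1}zR)$ and agent 2 bids $(\frac{w_1}{w_2}D_t,0)$. Ties go to agent 1, except that a tie at zero on item 2 goes to agent 2.

Agent 1 always wins item 1 and has value $1$. It pays $\mathbb E[D_t]+c^*_t=\gamma_t\le1$, so the profile is feasible for it. Its gain is $1-t\gamma_t=u_t$. It has no value for item 2, so by (5) no deviation gains more.

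Agent 2 pays nothing and gains $\beta z$. It has no value for item 1.

- If $s$ is low, it can win item 2 only by paying more than $z$. Every feasible deviation therefore has value $0$.
- If $s$ is high, (5) bounds the gain of every deviation by $z/e=\beta z$.

The profile is thus a CCE. By (6), its welfare is $1+\beta z=1+\rho_sz-r(1-\rho_t)$, as claimed. ∎

### A.2 Proof of Theorem 4.3

**Upper bound.** A common weight does not affect the auction, so we may choose it freely. By Theorem 3.1, it suffices to find an admissible pair with $\rho=1/\Gamma(t,c)$ and $(1-\rho)/w=c$.

For low $t$, take $\rho=w=1/(1+c)\le w^*_t$ and apply Lemma 3.2 with $\gamma=1$.

For high $t$, note that $y\mapsto-\ln(1-y)-y$ is increasing and equals $1/e$ at $y=1-1/e$. Since $tc\ge1/e$, we have $\omega\ge1-1/e$. Put

$$\bar\omega=\min(t,\omega),\qquad x=-\ln(1-\bar\omega),\qquad d=\bar\omega+tc .$$

Then $1\le x\le d$. Apply Lemma 3.2 with $\gamma=\bar\omega/t$, $\mu=t/x$ and $w=t/d$. Its conditions are $x\le d$ and $t+(1-t)x\le d$, and both hold. We obtain $\rho=\bar\omega/d=1/\Gamma(t,c)$ and $(1-\rho)/w=c$.

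**Lower bound.** We adapt the two instances of [4] to the cap. In both, valuations are additive and agent 2 is budget-free.

**Case 1: $\Gamma(t,c)=1+c$.** Agent 1 has budget $1$ and values $(1,1)$. Agent 2 has values $(0,c)$. Both bid $(0,c)$, and ties go to agent 1.

Agent 1 spends exactly its cap and wins both items at the lowest possible prices. This is optimal because $1-tc\ge0$. Agent 2 cannot obtain positive value without violating its ROI constraint. Hence the profile is a CCE with $\mathrm{LW}=1$ and $\mathrm{OPT}=1+c$.

**Case 2: $t$ is high and $\omega<t$.** Put $a=1-\omega$, so that $x=-\ln a=\omega+tc\ge1$. Let $R$ have distribution function $a/(1-ty)$ on $[0,\omega/t]$. Then

$$t\,\mathbb E[R]=\omega-ax=\omega^2-atc .$$

Agent 1 has budget $B=\mathbb E[R]/c=\omega^2/(tc)-a$ and values $(B,1)$. Agent 2 has values $(0,1)$. Both bid $(0,R)$ for the same draw of $R$. Ties go to agent 1, except for a tie at zero on item 2.

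Agent 1 spends $cB$ and satisfies its ROI constraint because $R\le1$. Agent 2 pays nothing. Any fixed bid on item 2 yields a gain of at most $a$ from that item. In the profile, agent 2 gains $a$ and agent 1 gains

$$B+\omega-t\,\mathbb E[R]=B+ax\ge B+a .$$

The profile is therefore a CCE, and

$$\frac{\mathrm{OPT}}{\mathrm{LW}}=\frac{B+1}{B+a}=1+\frac{tc}{\omega}.$$

**Monotonicity.** For low $t$, both remaining claims are immediate. For high $t$, we have $\Gamma(t,c)=\max\{1+c,\ -\ln(1-\omega)/\omega\}$, and both terms increase strictly with $c$. At $c=c^*_t$ we have $\omega=1-1/e\le t$, which gives $\Gamma(t,c)=\frac{e}{e-1}$. ∎

## Appendix B: Missing Material of Section 5

*Proof of Lemma 5.2.* By linearity, it suffices to consider a deterministic message vector $(a_j)_{j\in M}$. For $\ell\in\mathcal L_i\cup\{\ell_i^*\}$, let $N_\ell$ be the number of points of $\ell$ that agent $i$ wins.

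The variable $N_\ell$ is a function of independent inputs: the plan and line of each other agent, and the random seed of the auction at each point of $\ell$. Every line of another agent meets $\ell$ in exactly one point. Changing one agent's input therefore changes $N_\ell$ by at most $2$. Changing one seed changes it by at most $1$. The squares of these bounds sum to at most $5q$.

McDiarmid's inequality [14] states that a function of independent inputs with difference bounds $d_k$ exceeds its mean by more than $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_kd_k^2)$. Thus

$$\Pr\big[N_\ell>\mathbb E[N_\ell]+\sqrt{5q\ln q}\,\big]\le q^{-2}.$$

There are $q+1$ relevant lines, $f_i\le q$, and the home term of $f_i$ is at most $uq$. By a union bound, the expected value of $f_i$ is at most

$$\max\Big\{uq,\ \max_\ell\mathbb E[N_\ell]\Big\}+\Delta. \tag{7}$$

We now choose the mixed plan. If the maximum in (7) is $uq$, set $a=\mathrm{home}$, which yields $uq$ for free. Otherwise, let $\ell$ attain the maximum and set $a=a_j$ for a uniformly random $j\in\ell$. The opponents' messages have the same distribution at every point of the plane. Hence this choice wins $\mathbb E[N_\ell]$ points in expectation, at the same expected payment that the message vector incurs on $\ell$.

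Likewise, set $a'=a_j$ for a uniformly random $j\in C$, or $a'=\bot$ if $C$ is empty. This reproduces the expected value and payment on the shared items. All other payments of the message vector are nonnegative. The resulting mixed plan therefore has value at least $V'-\Delta$ and payment at most $p'$. ∎
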